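# Quickest Change Detection in the Shuffle Model: The Price of an Unknown Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server monitors a stream of private bits and must raise an alarm soon after their mean jumps by $\kappa$, while keeping the average time to a false alarm above $\gamma$. When privacy is the bottleneck, the detection delay is of order $\ln\gamma/(\kappa\varepsilon)$ under central differential privacy and $\ln\gamma/(\kappa\varepsilon)^2$ under local privacy. We determine the delay in the shuffle model with $k$ concurrent shufflers. One shuffler attains the central rate if $\kappa$ is known. If $\kappa$ is known only up to a factor $R$, the optimal worst-case (Lorden) delay is $(\ln\gamma+R^{1/(2k)}\sqrt{\ln\gamma})/(\kappa\varepsilon)$, up to a factor $O(k)$. The optimal conditional average (Pollak) delay is $(\ln\gamma+R^{1/(2^{k+1}-2)})/(\kappa\varepsilon)$, up to factors polynomial in $k$ and $\ln(R/\varepsilon)$. These two criteria agree to first order in the classical theory. Here they require exponentially different numbers of shufflers.

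## 1 Introduction

In *quickest change detection*, user $t=1,2,\dots$ holds a bit $X_t$, such as a crash report or a test result. The bits are independent, with mean $p$ up to an unknown round $\nu\ge0$ and mean $p+\kappa$ afterwards. We write $\mathbb P_{\nu,\kappa}$ for this law and $\mathbb P_\infty$ for the law without a change. A detector raises an alarm at a stopping time $N\ge1$ and must satisfy the false alarm constraint $\mathbb E_\infty N\ge\gamma$.

There are two standard measures of delay. In the first, due to Lorden (1971), the change occurs after the least favorable history.

**Definition 1 (Lorden delay).** Let $H_\nu$ consist of $X_1,\dots,X_\nu$ and everything the detector has seen and done by the end of round $\nu$. Then
$$D^{\rm L}(\kappa)=\sup_{\nu}\ \sup_{h}\ \mathbb E_{\nu,\kappa}[N-\nu\mid H_\nu=h],$$
where $h$ ranges over histories of positive probability with $N>\nu$.

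In the second, due to Pollak (1985), the change time is arbitrary but the history is averaged out.

**Definition 2 (Pollak delay).** $D^{\rm P}(\kappa)=\sup_\nu\mathbb E_{\nu,\kappa}[N-\nu\mid N>\nu]$, where $\nu$ ranges over rounds with $\mathbb P_\infty(N>\nu)>0$.

We always have $1\le D^{\rm P}\le D^{\rm L}$. Without privacy, the two optimal values agree to first order (Lai, 1998).

Under differential privacy (Dwork et al., 2006), the problem has been studied at both ends of the trust spectrum. A trusted server can compare a running statistic with a noisy threshold (Cummings et al., 2018; Canonne et al., 2019; Xie and Zhang, 2025). For bits, the privacy cost is a delay of order $\ln\gamma/(\kappa\varepsilon)$, and a statistic tuned to the smallest jump of interest also serves the larger ones. Under local privacy (Berrett and Yu, 2021) no trust is needed, but the delay grows to $\ln\gamma/(\kappa\varepsilon)^2$.

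The shuffle model (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019) lies in between. A shuffler collects the messages of a batch of users and releases them in random order. Long batches carry little noise per user, but the server learns nothing from a batch until it closes. On stationary streams, as in stochastic bandits, growing batches resolve this tension (Tenenbaum et al., 2021). A change detector has no such option, because the change can come at any time. Moreover, the right batch length depends on $\kappa$.

> *Can a shuffler replace the trusted server when neither the time nor the size of the change is known? If one is not enough, how many are needed?*

To our knowledge, change detection has not been analyzed in the shuffle model. The closest work is that of Tenenbaum et al. (2023), who introduced $k$ concurrent shufflers. They proved that the optimal error for continually counting $n$ worst-case bits is $\widetilde\Theta(n^{1/(2k+1)})$, and suggested that concurrency might help in other problems. Restarting their counter periodically yields a detector that is slower than the central one by roughly $R^{1/(2k)}$ for constant $\varepsilon$, where $R$ is the ratio of the largest to the smallest possible jump. Their lower bound does not carry over, since a detector faces random data and need not count.

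### 1.1 Our Contributions

We answer the question under both criteria (see Tab. 1).

- **Lorden delay.** We characterize every achievable curve $\kappa\mapsto D^{\rm L}(\kappa)$, up to factors polynomial in $k$. Each detector is matched by one that uses $k$ fixed batch lengths. The optimal exponent of $R$ is $1/(2k)$.
- **Pollak delay.** A random nested schedule lowers the exponent to $1/(2^{k+1}-2)$, and we prove that this is optimal. The exponents for $k=1,2,3$ are $\frac12,\frac16,\frac1{14}$, against $\frac12,\frac14,\frac16$ for the counter.

The lower bounds allow randomized servers that choose batch lengths and encoders adaptively. They remain valid if each batch is processed by an arbitrary trusted aggregator that keeps no state between batches.

| Model | Delay multiplied by $\kappa\varepsilon$ |
|---|---|
| Central | $\ln\gamma$ |
| Local | $\ln\gamma/(\kappa\varepsilon)$ |
| One shuffler, known $\kappa$ (Prop. 11, Thm. 12) | $\ln\gamma$ |
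| $k$ shufflers, Lorden (Cor. 8) | $\ln\gamma+R^{1/(2k)}\sqrt{\ln\gamma}$ |
| $k$ shufflers, Pollak (Cor. 9) | $\ln\gamma+R^{1/(2^{k+1}-2)}$ |

*Table 1: Orders of the delay. The first two rows specialize known methods to bits. The last two rows are tight up to factors polynomial in $k$ and, for the last row, in $\ln(R/\varepsilon)$.*

## 2 Preliminaries

We write $\ell=\ln\gamma$ and $\alpha_k=1/(2^{k+1}-2)$. Intervals of rounds are sets of integers, and $c,C$ denote positive universal constants. Messages and random coins are discrete. Two laws $\mu,\mu'$ are *$(\epsilon,\delta)$-close* if $\mu(E)\le e^\epsilon\mu'(E)+\delta$ and $\mu'(E)\le e^\epsilon\mu(E)+\delta$ for every event $E$.

**Assumption 3.** The jump lies in $\mathcal K=[\frac1{2R},\frac12]$ with $R\ge2$. We have $0<\varepsilon\le1$ and $1\le k\le\log_2R$. The baseline $p\in[0,\frac12]$ is known and satisfies $p\varepsilon\le\frac1{2R}$. Finally, $0<\delta\le1/\gamma$ and $\gamma\ge(R/\varepsilon)^{C_0}$ for a sufficiently large universal constant $C_0$.

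The condition on $p$ says that the sampling cost $\ell p/\kappa^2$ does not exceed the privacy cost $\ell/(\kappa\varepsilon)$. It allows $R$ to be as large as $1/(2p\varepsilon)$, so for rare events $R$ can be large even when $\varepsilon=1$. The lower bounds do not use this condition, and they also hold for $\delta=0$.

We choose $C_0$ so that each of the finitely many polynomials appearing in the proofs satisfies
$$\mathrm{poly}(R/\varepsilon,\,2^k,\,\ell)\le\gamma^{1/8}.\tag{1}$$

### 2.1 The Shuffle Model in Change Detection

We follow the protocol of Tenenbaum et al. (2023). At the end of any round $t\ge0$, the server may open a *batch* $I=(t,t+B]$ on each idle shuffler. It chooses the length $B$ and a randomized encoder using all it has seen. Round $t\ge1$ proceeds as follows.

1. For each open batch, user $t$ encodes $X_t$ with fresh randomness and sends the resulting messages to that shuffler.
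2. Each batch whose last user is $t$ is *released*. The server receives the multiset of its messages, and the shuffler becomes idle.
3. The server either raises the alarm, which ends the protocol, or continues and may open new batches.

The server's *view* consists of its coins, its decisions and the releases. The lower bounds use only one property of a release: given the encoder and the bits of the batch, it is independent of the other bits and of the earlier view.

**Definition 4 (Privacy).** A detector is $(\varepsilon,\delta)$-private if the following holds for every $t$, every two input sequences that differ only at user $t$, and every view that can occur at the end of round $t-1$. Given that view, the laws of the remaining view under the two inputs are $(\varepsilon,\delta)$-close.

**Remark 1.** For $\delta=0$ this is equivalent to differential privacy of the whole view, since the first $t-1$ rounds do not depend on user $t$. For $\delta>0$ the conditioning excludes a degenerate detector. That detector stops at once with probability $1-\delta$, and otherwise runs a non-private rule with average run length $\gamma/\delta$.

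A detector is *admissible* if it uses $k$ shufflers, is $(\varepsilon,\delta)$-private and has $\mathbb E_\infty N\ge\gamma$. We study
$$\Phi_k^{\rm L}=\inf\ \sup_{\kappa\in\mathcal K}\kappa\varepsilon D^{\rm L}(\kappa),\qquad \Phi_k^{\rm P}=\inf\ \sup_{\kappa\in\mathcal K}\kappa\varepsilon D^{\rm P}(\kappa),$$
where the infima are over admissible detectors.

## 3 Detectors with Fixed and Nested Batches

We give one detector for each criterion. Both are built from the same test.

### 3.1 Algorithmic Design

**❶ Counting and testing.** Let $\varepsilon'=\varepsilon/k$. Every batch uses the encoder of App. A, from which the server obtains the sum of the bits plus discrete Laplace noise of parameter $\varepsilon'$. Suppose that $q$ disjoint batches contain $n$ users in total, and let $Y$ be the sum of their noisy counts. The test at level $\lambda\ge1$ *fires* if
$$Y-pn>2\sqrt{(pn+2q/\varepsilon'^2)\lambda}+4\lambda/\varepsilon'.$$

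**Lemma 5 (Test).** If all $n$ users precede the change, the test fires with probability at most $e^{-\lambda}$. If all follow a change of size $\kappa\in\mathcal K$, and $\kappa\varepsilon n\ge128k\max\{\lambda,\sqrt{q\lambda}\}$, it fires with probability at least $1-e^{-\lambda}$.

**❷ The detector FIXED.** Shuffler $j$ runs consecutive batches of a fixed length $B_j$ and the server accumulates the noisy sums, as Garcelon et al. (2022) do with one shuffler. After each release, the server tests the last $q$ batches of that shuffler at level $3\ell$, for every available $q\le\gamma$. It raises the alarm when any test fires.

**❸ A random nested schedule.** Suppose we aim for an overhead $\rho$ in the Pollak delay. If shuffler 1 runs long batches only a fraction $1/\rho$ of the time, then during these batches the other shufflers can afford an overhead $\rho^2$. Inside the long batches of shuffler 2 the rest can afford $\rho^4$, and so on. To implement this, set
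$$r=\lceil\log_2(2R)\rceil,\quad a=\lceil\alpha_kr\rceil,\quad b=\lceil\log_2(4r)\rceil,\quad a_j=2^{j-1}a+b,\quad m=r+a_1.$$

Divide time into *slots* of $L_0$ rounds, with $L_0$ specified below, and into *periods* of $2^m$ slots. A dyadic interval of $2^{m-i}$ slots in a period has an address in $\{0,1\}^i$. At the start of each period the server draws a fresh uniform mask in $\{0,1\}^m$. The *label* of an interval is its address XORed with the first $i$ bits of the mask. Thus each fixed interval has a uniform label, and the halves of the interval labelled $w$ are labelled $w0$ and $w1$.

The *depth* of an interval is the largest $j\in\{0,\dots,k\}$ such that its label contains disjoint substrings $0^{a_1},\dots,0^{a_j}$ in this order. Passing to a half raises the depth by zero or one. An interval is *scheduled on shuffler $j$* if it has depth $j$ and its parent has depth $j-1$. Two intervals scheduled on the same shuffler cannot be nested, so they are disjoint.

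**Lemma 6 (Waiting time).** Fix $\nu\ge0$ and $\kappa\in\mathcal K$. Let $\nu+\omega$ be the earliest end of a scheduled interval that lies after round $\nu$ and has at least $1/\kappa$ slots. Then $\omega\le2^{m+1}L_0$ always, and
$$\mathbb E\,\omega\le128(k+1)\,rR^{\alpha_k}L_0/\kappa.$$

**❹ The detector NESTED.** The schedule is used only to screen for a change, in the manner of double-sampling control charts (Daudin, 1992). For a large universal constant $C_1$, let
$$\lambda_0=C_1\ln(R\ell/\varepsilon),\qquad\lambda_1=3\ell,\qquad L_i=\lceil128k\lambda_i/\varepsilon\rceil\quad(i=0,1).$$

> **Algorithm NESTED**
>
> *Screening.* Open each scheduled interval as a batch, and test it alone at level $\lambda_0$ when it is released. If a test fires, start a confirmation on the shuffler that has just become idle.
>
> *Confirmation.* Run consecutive batches of lengths $2L_1,4L_1,\dots,2^rL_1$, and test each alone at level $\lambda_1$. Raise the alarm as soon as one fires. Meanwhile, open no scheduled batch and ignore all other releases. If no test fires, resume screening.

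## 4 Analysis of the Shuffle Model with $k$ Shufflers

We first verify privacy and then state the delay bounds. All proofs are in the appendix.

### 4.1 Privacy Analysis

**Proposition 7.** FIXED and NESTED are $(\varepsilon,\delta)$-private.

The parameter $\delta$ affects only the number of messages, so it does not appear in the delays.

### 4.2 Delay Analysis

Our two main bounds hold under Assumption 3.

**Corollary 8 (Lorden delay).**
$$\frac ck\Big(\ell+R^{1/(2k)}\sqrt\ell\Big)\ \le\ \Phi_k^{\rm L}\ \le\ Ck\Big(\ell+R^{1/(2k)}\sqrt\ell\Big).$$

**Corollary 9 (Pollak delay).**
$$c\Big(\ell+\frac{R^{\alpha_k}}{k^2\sqrt{\ln(R/\varepsilon)}}\Big)\ \le\ \Phi_k^{\rm P}\ \le\ C\Big(k\ell+k^2R^{\alpha_k}\ln^2(R/\varepsilon)\Big).$$

Suppose that $\gamma$ is polynomial in $R$. To come within polylogarithmic factors of the central rate, $k=\Omega(\ln R/\ln\ln R)$ is necessary and sufficient under Lorden's criterion. Under Pollak's criterion the condition is $2^k=\Omega(\ln R/\ln\ln R)$.

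#### 4.2.1 Proof Sketch

The lower bounds rest on the fact that a batch with $B$ post-change users carries information of order at most $(\kappa\varepsilon B)^2$. These contributions add up even when batches overlap and are chosen adaptively. Define the *energy*
$$\mathcal E(\nu,t)=\sum_{I\text{ released in rounds }(\nu,t]}|I\cap(\nu,t]|^2 .$$

**Lemma 10 (Change of measure).** Consider an $(\varepsilon,\delta)$-private detector and a history $H_\nu=h$ with $N>\nu$. Let $\mathbb P$ and $\mathbb Q$ be $\mathbb P_\infty$ and $\mathbb P_{\nu,\kappa}$ conditioned on $h$. Let $\sigma\in[\nu,\nu+n]$ be a stopping time of the view, and let $A$ be an event determined by the view at time $\sigma$.

(a) $\mathbb Q(A)\le e^{4\kappa\varepsilon n}(\mathbb P(A)+\delta/\varepsilon)$.

(b) Suppose that $(12\kappa\varepsilon)^2\mathcal E(\nu,\sigma)\le V$ on $A$. For $\beta\in(0,1)$, put $w=V/2+\sqrt{2V\ln(1/\beta)}$ and $\eta=2kn^2e^{\sqrt V}\delta/\varepsilon$. Then
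$$\mathbb Q(A)\le e^w(\mathbb P(A)+\eta)+\beta\qquad\text{and}\qquad\mathbb P(A)\le e^w(\mathbb Q(A)+\eta)+\beta .$$

Part (a) gives the lower bound that also applies to a trusted server.

**Proposition 11.** Every admissible detector has $D^{\rm P}(\kappa)\ge\ell/(48\kappa\varepsilon)$ for all $\kappa\in\mathcal K$.

Under Lorden's criterion, the change can be placed at the start of a long batch, which leaves one shuffler fewer to detect it. Repeating this $k$ times links the delays at $k+1$ jump sizes.

**Theorem 12 (Lorden delay curves).** Write $s_\kappa=1/(\kappa\varepsilon)$.

(a) For any positive integers $B_1,\dots,B_k$, FIXED is admissible and, for all $\kappa\in\mathcal K$,
$$D^{\rm L}(\kappa)\le C\Big(k\ell s_\kappa+\min_j\Big\{B_j+\frac{k^2\ell s_\kappa^2}{B_j}\Big\}\Big).$$

(b) For every admissible detector and all $\kappa_0,\dots,\kappa_k\in\mathcal K$, some $j\in\{1,\dots,k\}$ satisfies
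$$D^{\rm L}(\kappa_{j-1})\,D^{\rm L}(\kappa_j)\ge c\,\ell s_{\kappa_j}^2/k^2 .$$

(c) For every admissible detector there are positive integers $B_1,\dots,B_k$ such that, for all $\kappa\in\mathcal K$,
$$D^{\rm L}(\kappa)\ge c\Big(\ell s_\kappa+\min_j\Big\{B_j+\frac{\ell s_\kappa^2}{k^2B_j}\Big\}\Big).$$

For one shuffler, part (b) says that the product of the delays at any two jumps is at least of the order of the *local* delay at the smaller one. If $\kappa$ is known, part (a) with $k=1$ and $B_1=\lceil s_\kappa\rceil$ matches Prop. 11.

Under Pollak's criterion, the change cannot be aimed at rare long batches. We instead average over $\nu$ the time needed to collect a given energy, and prove a deterministic lower bound on this average for every schedule.

**Theorem 13 (Pollak delay).**

(a) NESTED is admissible and has $\kappa\varepsilon D^{\rm P}(\kappa)\le C\big(k\ell+k^2R^{\alpha_k}\ln^2(R/\varepsilon)\big)$ for all $\kappa\in\mathcal K$.

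(b) Every admissible detector has $\sup_{\kappa\in\mathcal K}\kappa\varepsilon D^{\rm P}(\kappa)\ge cR^{\alpha_k}/\big(k^2\sqrt{\ln(R/\varepsilon)}\big)$.

## 5 Conclusion

One shuffler detects a change of known size as quickly as a trusted server. No fixed number of shufflers does so for a change of unknown size, and we have found the exponent of the loss for every $k$ under both classical criteria. Our upper and lower bounds still differ by powers of $k$, and by logarithmic factors for the Pollak delay. We have not treated an unknown baseline, or users who correlate their encoding randomness across shufflers.

# Appendix

## A The Encoder

We use the correlated-noise construction of Ghazi et al. (2020) in a simple form that does not optimize communication. In a batch of $B$ users, user $t$ sends $X_t+G_t^++Z_t$ copies of the message "$+$" and $G_t^-+Z_t$ copies of "$-$". All noise variables are independent. Each $Z_t$ is Poisson with mean $M/B$. The $G_t^\pm$ are negative binomial with shape $1/B$, so that their batch totals $G^\pm$ are geometric with ratio $e^{-\varepsilon'}$.

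Let $Z=\sum_tZ_t$. The release is equivalent to the pair $(Y,G^-+Z)$, where
$$Y=\sum_tX_t+G^+-G^- .$$
The difference $G^+-G^-$ is discrete Laplace, so $(Y,Z)$ is $\varepsilon'$-differentially private. The two pairs are within total variation distance $\mathbb E[G^-]\cdot\mathrm{TV}(Z,Z+1)$, which tends to zero as $M\to\infty$. For large $M$ the release is therefore $(\varepsilon/k,\delta/k)$-differentially private.

For $|\theta|\le\varepsilon'/2$, the noise satisfies
$$\mathbb Ee^{\theta(G^+-G^-)}=\frac{\cosh\varepsilon'-1}{\cosh\varepsilon'-\cosh\theta}\le\frac1{1-\theta^2/\varepsilon'^2}\le e^{2\theta^2/\varepsilon'^2}.\tag{2}$$

## B Proofs

### B.1 Proof of Lem. 5

Let the $n$ bits have mean $\mu$, and put $v_\mu=\mu n+2q/\varepsilon'^2$. Each bit satisfies $\ln\mathbb Ee^{\theta(X-\mu)}\le\mu\theta^2$ for $|\theta|\le1$. With (2), this gives $\ln\mathbb Ee^{\theta(Y-\mu n)}\le v_\mu\theta^2$ for $|\theta|\le\varepsilon'/2$.

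Apply the Chernoff bound with $|\theta|=\min\{\sqrt{\lambda/v_\mu},\varepsilon'/2\}$. Each tail of $Y-\mu n$ beyond $2\sqrt{v_\mu\lambda}+4\lambda/\varepsilon'$ has probability at most $e^{-\lambda}$. Taking $\mu=p$ proves the first claim.

For the second claim it suffices that $\kappa n>4\sqrt{v_{p+\kappa}\lambda}+8\lambda/\varepsilon'$. Let $y=\kappa\varepsilon'n$. Since $p+\kappa\le2\kappa/\varepsilon'$, it is enough that
$$y>4\sqrt{2y\lambda}+4\sqrt{2q\lambda}+8\lambda .$$
By hypothesis, the three terms are at most $y/2$, $y/16$ and $y/16$. ∎

### B.2 Proof of Lem. 6

Let $u$ be the power of two in $[1/\kappa,2/\kappa)$, so that $u\le2^r$. Call a dyadic interval *good* if it contains a scheduled interval of at least $u$ slots.

An interval with label $w$, depth $d<k$ and at least $2^{a_{d+1}}u$ slots is good. Indeed, its subinterval labelled $w0^{a_{d+1}}$ has at least $u$ slots and depth greater than $d$, so the depth increases somewhere on the way down to it. In particular every period is good, which gives $\omega\le2^{m+1}L_0$.

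For $j=1,\dots,k+1$, let $J_j$ be the first dyadic interval of $\min\{2^{a_j}u,2^m\}$ slots that lies after round $\nu$. It ends by round $\nu+2^{a_j+1}uL_0$.

For $j\le k$, the interval $J_j$ is good unless its depth is at least $j$. Its label is uniform and has length at most $m\le2r+b\le2^b$. A union bound over the positions of the $j$ substrings gives
$$\mathbb P(J_j\text{ is not good})\le\prod_{i\le j}m2^{-a_i}\le2^{-(2^j-1)a}.$$

Since $a_2+\dots+a_{k+1}>(2^{k+1}-2)a\ge r$, the label of $J_{k+1}$ is shorter than $a_1+\dots+a_k$. So $J_{k+1}$ has depth below $k$ and is always good. Splitting according to the first good $J_j$,
$$\mathbb E\,\omega\le\sum_{j=0}^k2^{-(2^j-1)a}\,2^{a_{j+1}+1}uL_0=2(k+1)2^{a+b}uL_0 .$$
Finally, $2^a\le4R^{\alpha_k}$, $2^b\le8r$ and $u\le2/\kappa$. ∎

### B.3 Proof of Prop. 7

Fix two inputs that differ at user $t$, and fix the view after round $t-1$. At most $k$ later releases involve user $t$, and each is $(\varepsilon/k,\delta/k)$-differentially private by App. A. Every other step has the same conditional law under both inputs. Basic adaptive composition gives the claim. ∎

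### B.4 Proof of Lem. 10

Step 1 is a coupling bound of the kind used by Karwa and Vadhan (2018). Step 2 adapts the conditioning argument of Kasiviswanathan and Smith (2014). Step 3 follows the proof of advanced composition with adaptively chosen budgets (Dwork et al., 2010; Whitehouse et al., 2023).

**Step 1: hybrids.** Let $\mathcal T=(\nu,\nu+n]$. For $t\in\mathcal T$, draw independent $x_t\sim\mathrm{Ber}(p)$ and $\xi_t\sim\mathrm{Ber}(\kappa')$, where $\kappa'=\kappa/(1-p)\le2\kappa$. Then $\max\{x_t,\xi_t\}\sim\mathrm{Ber}(p+\kappa)$. The claimed inequalities are preserved by averaging, so we condition on $x=(x_t)$ throughout.

For $S\subseteq\mathcal T$, let $\mathbb Q_S$ be the law of the view up to round $\nu+n$ when users in $S$ hold $\max\{x_t,\xi_t\}$ and the others hold $x_t$. Thus $\mathbb Q_\emptyset=\mathbb P$ and $\mathbb Q_{\mathcal T}=\mathbb Q$.

For $t\notin S$, the law $\mathbb Q_{S\cup\{t\}}$ is a mixture of $\mathbb Q_S$, with weight $1-\kappa'$, and of a law that is $(\varepsilon,\delta)$-close to $\mathbb Q_S$. Hence, for every event $E$,
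$$e^{-\kappa'\varepsilon}\mathbb Q_S(E)-\kappa'e^{-\varepsilon}\delta\ \le\ \mathbb Q_{S\cup\{t\}}(E)\ \le\ \big(1+\kappa'(e^\varepsilon-1)\big)\mathbb Q_S(E)+\kappa'\delta .$$
So these two laws are $(4\kappa\varepsilon,2\kappa\delta)$-close. Chaining over the users of any $J\subseteq\mathcal T$ shows that
$$\mathbb Q\text{ and }\mathbb Q_{\mathcal T\setminus J}\text{ are }(z,\delta_z)\text{-close, where }z=4\kappa\varepsilon|J|\text{ and }\delta_z=\frac{(e^z-1)\delta}{2\varepsilon}.\tag{3}$$
Taking $J=\mathcal T$ proves (a).

**Step 2: one release.** Order simultaneous releases by shuffler. Fix a shuffler and a nonempty interval $J\subseteq\mathcal T$. Let $z$ be as in (3) and let $\mathbb Q'=\mathbb Q_{\mathcal T\setminus J}$. Let $\mathcal G$ be the set of partial views whose next step is the release, by this shuffler and by round $\nu+n$, of a batch $I$ with $I\cap\mathcal T=J$. These partial views are mutually exclusive.

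For $g\in\mathcal G$, let $\mu_g$ be the law of that release when its bits are given by $h$ and $x$. This is the conditional law of the release given $g$ under *both* $\mathbb P$ and $\mathbb Q'$. This identity is what lets us handle overlapping batches. Let $\mu'_g$ be the conditional law under $\mathbb Q$, with $\mu_g'=\mu_g$ if $\mathbb Q(g)=0$. Define
$$\Delta(g)=\max\Big\{\sum_y\big(\mu'_g(y)-e^{3z}\mu_g(y)\big)_+,\ \sum_y\big(\mu_g(y)-e^{3z}\mu'_g(y)\big)_+\Big\}\le1 .$$
We claim that
$$\sum_{g\in\mathcal G}\mathbb Q(g)\Delta(g)\le2e^{3z}\delta/\varepsilon.\tag{4}$$

Let $\mathcal G_+=\{g\in\mathcal G:\mathbb Q(g)>e^{2z}\mathbb Q'(g)\}$, and define $\mathcal G_-$ with the two laws exchanged. By (3), $\mathbb Q(\mathcal G_+)\le e^{-z}\mathbb Q(\mathcal G_+)+\delta_z$, so $\mathbb Q(\mathcal G_+)\le e^z\delta/(2\varepsilon)$. Similarly, $\mathbb Q(\mathcal G_-)\le\mathbb Q'(\mathcal G_-)\le e^z\delta/(2\varepsilon)$. Every other $g\in\mathcal G$ satisfies
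$$\mathbb Q(g)\big(\mu'_g(y)-e^{3z}\mu_g(y)\big)_+\le\big(\mathbb Q(g,y)-e^z\mathbb Q'(g,y)\big)_+,$$
$$\mathbb Q(g)\big(\mu_g(y)-e^{3z}\mu'_g(y)\big)_+\le e^{2z}\big(\mathbb Q'(g,y)-e^z\mathbb Q(g,y)\big)_+ .$$
By (3), the right-hand sides sum over $(g,y)$ to at most $\delta_z$ and $e^{2z}\delta_z$. Adding the four contributions proves (4).

Next, there is a law $\tilde\mu_g$ with
$$e^{-3z}\mu_g\le\tilde\mu_g\le e^{3z}\mu_g\qquad\text{and}\qquad\mathrm{TV}(\tilde\mu_g,\mu'_g)\le\Delta(g).$$
To construct it, clip $\mu'_g$ to this band. Clipping removes mass at most $\Delta(g)$ and adds mass at most $\Delta(g)$. Then restore total mass one by only adding, or only removing, mass within the band. The resulting distance is at most the larger of the two clipped masses.

**Step 3: composition.** Charge $(3z)^2$ for each release. The charge is known before the release is drawn, and the total charge up to round $t$ is $(12\kappa\varepsilon)^2\mathcal E(\nu,t)$.

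Define a law $\tilde{\mathbb Q}$ on views as follows. The server follows its usual rule. A release is drawn from $\tilde\mu_g$ if the total charge, including its own, is at most $V$. Otherwise it is drawn from $\mu_g$.

Couple $\mathbb Q$ and $\tilde{\mathbb Q}$ step by step. There are at most $kn^2$ choices of a shuffler and an interval $J$, and releases within the budget have $3z\le\sqrt V$. By (4), the two views separate before the budget is exceeded with probability at most $\eta$. The event $A$ is a union of partial views within the budget, so $|\mathbb Q(A)-\tilde{\mathbb Q}(A)|\le\eta$.

The log-likelihood ratio of $\tilde{\mathbb Q}$ to $\mathbb P$ is a sum of increments bounded in absolute value by predictable numbers $c_i$, with $\sum_ic_i^2\le V$. Two $(c_i,0)$-close laws have Kullback–Leibler divergence at most $c_i^2/2$ (Bun and Steinke, 2016). This bounds the conditional mean of the $i$-th increment under $\tilde{\mathbb Q}$.

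By Hoeffding's lemma and the Chernoff bound, the sum exceeds $w$ with $\tilde{\mathbb Q}$-probability at most $\beta$. Therefore $\tilde{\mathbb Q}(A)\le e^w\mathbb P(A)+\beta$. The same argument with the laws exchanged gives $\mathbb P(A)\le e^w\tilde{\mathbb Q}(A)+\beta$. This proves (b). ∎

### B.5 Proof of Prop. 11

We will repeatedly use the following geometric bound, as in Lai (1998):
$$\text{if }\ \mathbb P_\infty(N\le\nu+n\mid N>\nu)\ge\pi\ \text{ whenever }\ \mathbb P_\infty(N>\nu)>0,\ \text{ then }\ \mathbb E_\infty N\le n/\pi.\tag{5}$$

Suppose that $D=D^{\rm P}(\kappa)<\ell/(48\kappa\varepsilon)$, and let $n=\lceil2D\rceil\le3D$. Markov's inequality gives $\mathbb P_{\nu,\kappa}(N\le\nu+n\mid N>\nu)\ge\frac12$. Averaging Lem. 10(a) over histories yields
$$\mathbb P_\infty(N\le\nu+n\mid N>\nu)\ge\tfrac12\gamma^{-1/4}-\delta/\varepsilon\ge\tfrac14\gamma^{-1/4}.$$
By (5) and (1), $\mathbb E_\infty N\le4n\gamma^{1/4}<\gamma$, a contradiction. ∎

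### B.6 Proof of Thm. 12

**Part (a).** FIXED performs at most $k\gamma$ tests per round. By Lem. 5,
$$\mathbb P_\infty(N\le t)\le tk\gamma^{-2}\le t/(2\gamma),$$
so $\mathbb E_\infty N\ge\gamma$. Together with Prop. 7, this shows admissibility.

Fix $j$ and $\kappa$, and let
$$q=\big\lceil 3\ell\,\big(128ks_\kappa/B_j+(128ks_\kappa/B_j)^2\big)\big\rceil .$$
Then $q\le\gamma$ by (1), and $q$ post-change batches of shuffler $j$ satisfy the hypothesis of Lem. 5 at level $3\ell$. Within $B_j$ rounds of the change, this shuffler starts a new batch. From then on, successive groups of $q$ batches are independent of each other and of $H_\nu$, and each fires with probability at least $\frac12$. Hence $D^{\rm L}(\kappa)\le B_j+2qB_j$, which gives the claim.

**Part (b).** Let $D_j=D^{\rm L}(\kappa_j)$. Suppose that
$$D_{j-1}D_j<2^{-14}\ell s_{\kappa_j}^2/k^2\qquad\text{for all }j=1,\dots,k.$$
Put $n_j=\lceil2D_j\rceil\le3D_j$. Since all delays are at least one, every $n_j$ is at most $\ell(R/\varepsilon)^2$. Moreover,
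$$V_j:=(12\kappa_j\varepsilon)^2\,k\,n_{j-1}n_j\le\frac{\ell}{8k}.$$

Call round $t$ *$j$-blocked* if $N>t$ and, at the end of round $t$, at least $k-j$ shufflers hold batches that end after round $t+n_j$. We prove by induction on $j$ that every history $h$ in which round $\nu$ is $j$-blocked satisfies
$$\mathbb P_\infty\big(N\le\nu+n_0+\dots+n_j\mid H_\nu=h\big)\ge\pi_j:=\frac12\prod_{i=1}^j\frac{e^{-V_i}}{32}.\tag{6}$$

For $j=0$, nothing is released in rounds $(\nu,\nu+n_0]$. So the view up to round $\nu+n_0$ has the same law with and without a change. Under a change of size $\kappa_0$, Markov's inequality gives $N\le\nu+n_0$ with probability at least $\frac12$. This proves (6) for $j=0$.

For $j\ge1$, let $\sigma$ be the minimum of $N$, of $\nu+n_j$, and of the first $(j-1)$-blocked round $t\ge\nu$. Let $A$ be the event that $\sigma=N$ or that $\sigma$ is $(j-1)$-blocked. It contains $\{N\le\nu+n_j\}$, so $\mathbb P_{\nu,\kappa_j}(A\mid h)\ge\frac12$.

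Consider a batch $I$ released in a round $t'\in(\nu,\sigma]$, and write $I\cap(\nu,t']=(t,t']$. We claim that $t'-t\le n_{j-1}$. The $k-j$ batches that block round $\nu$ end after round $\nu+n_j\ge t'$, so $I$ belongs to another shuffler. If $t'-t>n_{j-1}$, these batches together with $I$ would make round $t<\sigma$ a $(j-1)$-blocked round. This contradicts the definition of $\sigma$.

Each user belongs to at most $k$ batches, so the claim gives $\mathcal E(\nu,\sigma)\le kn_{j-1}n_j$. Apply Lem. 10(b) with $V=V_j$ and $\beta=\frac14$. Here $w\le V_j+\ln4$, and $\eta\le\gamma^{-3/4}$ by (1). Therefore
$$\mathbb P_\infty(A\mid h)\ge e^{-V_j}/16-\eta\ge e^{-V_j}/32 .$$
On $A$, either the alarm has been raised or the induction hypothesis applies at round $\sigma$. This proves (6).

Every round before the alarm is $k$-blocked, and $\pi_k\ge\frac1232^{-k}\gamma^{-1/8}\ge\gamma^{-1/4}$. By (5) and (1),
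$$\mathbb E_\infty N\le(n_0+\dots+n_k)\,\gamma^{1/4}<\gamma,$$
a contradiction.

**Part (c).** Write $D=D^{\rm L}$. We may assume that $D$ is finite somewhere on $\mathcal K$. Let $g(\kappa)=2^{-14}\ell s_\kappa^2/k^2$ and $U_0=\mathcal K$. For $j=1,\dots,k$, as long as $U_{j-1}\ne\emptyset$, set
$$B_j=\inf_{\kappa\in U_{j-1}}D(\kappa),\qquad U_j=\{\kappa\in\mathcal K:2B_jD(\kappa)<g(\kappa)\},$$
and choose $\kappa_{j-1}\in U_{j-1}$ with $D(\kappa_{j-1})\le2B_j$.

Some $U_j$ must be empty. Otherwise any $\kappa_k\in U_k$ would complete a sequence that violates part (b). Set any unused $B_j$ to one.

Given $\kappa$, take the first $j$ with $\kappa\notin U_j$. Then $\kappa\in U_{j-1}$, so $D(\kappa)\ge B_j$. Also $D(\kappa)\ge g(\kappa)/(2B_j)$. Average these two bounds with Prop. 11, and round each $B_j\ge1$ up to an integer. ∎

### B.7 Proof of Thm. 13(a)

**False alarms.** Only a confirmation batch can raise the alarm, and no alarm occurs while such a batch is open. Without a change, it fires with probability at most $e^{-\lambda_1}$, given everything up to its opening. Hence
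$$\mathbb P_\infty(N=t)\le\gamma^{-3}\,\mathbb P_\infty(N\ge t)\qquad\text{for all }t.\tag{7}$$
So $\mathbb E_\infty N\ge\gamma^3$, and NESTED is admissible by Prop. 7.

**Setup.** Fix $\nu$ and $\kappa$. Let $T=2^mL_0+2^{r+1}L_1$, which bounds the length of a period and of a confirmation. We have $T\le\lambda_0(R\ell/\varepsilon)^C$, so a large enough $C_1$ ensures
$$55kT^2e^{-\lambda_0}\le1 .$$
By (1), we also have $\lambda_0\le\lambda_1$.

For the analysis, give every scheduled interval its own noise and test outcome, whether or not it is opened. Lem. 5 has two consequences.

- A scheduled interval after the change with at least $1/\kappa$ slots fires with probability at least $1-e^{-\lambda_0}$.
- A confirmation started after the change raises the alarm within $\min\{4L_1/\kappa,T\}$ rounds with probability at least $1-e^{-\lambda_0}$.

**A crude bound.** Start from any history at a round $t\ge\nu$. A running confirmation ends within $T$ rounds. By Lem. 6, a fresh scheduled interval of at least $1/\kappa$ slots ends within $2T$ further rounds. If it fires, a new confirmation has started by the time it ends. So the alarm comes within $4T$ rounds with probability at least $1-2e^{-\lambda_0}\ge\frac12$. The expected remaining time is therefore at most $8T$.

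**The typical case.** Let $t_0$ be the last period boundary not exceeding $\max\{0,\nu-2T\}$, so that $\nu-t_0\le3T$. By (7), $\mathbb P_{\nu,\kappa}(N>\nu\mid N>t_0)\ge\frac12$. Thus
$$\mathbb E_{\nu,\kappa}[N-\nu\mid N>\nu]\le2\,\mathbb E_{\nu,\kappa}[(N-\nu)_+\mid N>t_0].$$
The event $\{N>t_0\}$ is independent of the masks, the bits and the screening noises of all later periods.

Let $I^*$ be an interval attaining $\omega$ in Lem. 6, chosen as a function of the masks. Let $\mathcal B$ be the union of three events:

1. Some scheduled interval contained in $(t_0,\nu]$ fires.
2. The interval $I^*$ does not fire.
3. A confirmation starts in $(\nu,\nu+\omega]$, and the first such confirmation fails to raise the alarm within $4L_1/\kappa$ rounds.

Then
$$\mathbb P_{\nu,\kappa}(\mathcal B\mid N>t_0)\le(3kT+2)e^{-\lambda_0}\le5kTe^{-\lambda_0}.$$

A confirmation running at the end of round $\nu$ must have been triggered by an interval contained in $(t_0,\nu]$. So outside $\mathcal B$ none is running. If $N>\nu$, one then starts by round $\nu+\omega$ and succeeds, giving $N\le\nu+\omega+4L_1/\kappa$.

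The event $\mathcal B$ is decided by round $\nu+3T$. By the crude bound, it contributes at most $11T\cdot5kTe^{-\lambda_0}\le1$ to the expectation. Lem. 6 now gives
$$D^{\rm P}(\kappa)\le2\Big(\mathbb E\,\omega+\frac{4L_1}\kappa+1\Big)\le\frac C{\kappa\varepsilon}\Big(k\ell+k^2R^{\alpha_k}\ln R\,\ln(R\ell/\varepsilon)\Big).$$

It remains to remove $\ell$ from the last logarithm. If $\ell\le R^2$, then $\ln\ell\le2\ln R$. Otherwise $kR^{\alpha_k}\ln R\ln\ell\le C\ell^{1/4}\ln^3\ell$, which is $O(\ell)$. ∎

### B.8 Proof of Thm. 13(b)

Let $\Phi=\sup_{\kappa\in\mathcal K}\kappa\varepsilon D^{\rm P}(\kappa)$ and $n=\lceil R^2/\varepsilon\rceil$. Since $2n<\gamma$, (5) gives a round $\nu_0$ with
$$\mathbb P_\infty(N>\nu_0+n\mid N>\nu_0)\ge\tfrac12.\tag{8}$$

Set $\rho=R^{\alpha_k}$ and define, for $j=0,\dots,k$,
$$\rho_j=\rho^{2^{k-j}},\qquad s_0=\frac1{6\varepsilon\sqrt{\ln n}},\qquad s_{j+1}=\rho_js_j,\qquad\kappa_j=\frac1{12\varepsilon s_j\sqrt{\ln n}} .$$
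Then $\kappa_0=\frac12$ and $s_k/s_0=\rho^{2^{k+1}-2}=R$, so every $\kappa_j$ lies in $\mathcal K$.

Let $W^*=[\nu_0,\nu_0+n)$. For $\nu\in W^*$, define
$$\tau_j(\nu)=\#\{t\in W^*:\ t\ge\nu,\ \mathcal E(\nu,t)\le s_j^2\},$$
and for $W\subseteq W^*$ define
$$F_j(W)=\sum_{\nu\in W}\sum_{i=0}^j\frac{\tau_i(\nu)}{s_i}.$$
We bound $F_k(W^*)$ from above using the delay, and from below using only the structure of a schedule.

**Upper bound.** Fix $j$ and $\nu\le t$ in $W^*$. Apply the second inequality of Lem. 10(b) with jump $\kappa_j$ and
$$\sigma=t,\qquad A=\{N>t,\ \mathcal E(\nu,t)\le s_j^2\},\qquad V=1/\ln n,\qquad\beta=1/n .$$
Here $w\le2$, and $e^2\eta\le1/n$ by (1). Averaging over histories gives
$$\mathbb P_\infty(A\mid N>\nu_0)\le\mathbb P_\infty(A\mid N>\nu)\le e^2\,\mathbb P_{\nu,\kappa_j}(N>t\mid N>\nu)+2/n .$$
Summing over $t$,
$$\mathbb E_\infty\big[\tau_j(\nu)\mathbf 1\{N>\nu_0+n\}\mid N>\nu_0\big]\le e^2D^{\rm P}(\kappa_j)+2\le10D^{\rm P}(\kappa_j)\le120\,\Phi s_j\sqrt{\ln n}.$$
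Therefore
$$\mathbb E_\infty\big[F_k(W^*)\mathbf 1\{N>\nu_0+n\}\mid N>\nu_0\big]\le120(k+1)\,n\,\Phi\sqrt{\ln n}.\tag{9}$$

**Lower bound.** Fix any realized schedule. Say that an interval $W=[u,v)\subseteq W^*$ has *order at most $j$* if at most $j$ different shufflers release a batch in rounds $u+1,\dots,v-1$.

**Lemma 14.** If $W$ has order at most $j\le k$, then
$$F_j(W)\ge\frac1{4k}\min\Big\{\frac{|W|^2}{s_j},\ \rho_j|W|\Big\}.$$

*Proof.* Let $\varphi(y)=\min\{y,y^2\}$. The right-hand side above equals $\frac{\rho_js_{j+1}}{4k}\varphi(|W|/s_{j+1})$.

For each batch $I=(t,t']$ with $u<t'<v$, put $W_I=[\max\{u,t\},t')\subseteq W$. Summing over these batches, let
$$\Gamma=\sum_I\varphi(|W_I|/s_j).$$

Cut $W$ greedily. Start at $u_0=u$. Let $u_{i+1}$ be the first round in $(u_i,v)$ at which the batches released in $(u_i,u_{i+1}]$ satisfy $\sum_I|W_I|^2>s_j^2$. If there is no such round, put $u_{i+1}=v$ and stop. The batches responsible for each cut contribute at least one to $\Gamma$, so there are at most $1+\Gamma$ pieces.

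If $u_i\le\nu\le t<u_{i+1}$, then $\mathcal E(\nu,t)\le s_j^2$. Hence $\tau_j(\nu)\ge u_{i+1}-\nu$. By the Cauchy–Schwarz inequality,
$$\sum_{\nu\in W}\frac{\tau_j(\nu)}{s_j}\ge\sum_i\frac{(u_{i+1}-u_i)^2}{2s_j}\ge\frac{|W|^2}{2s_j(1+\Gamma)}.\tag{10}$$
If $\Gamma\le1$, this proves the lemma. In particular it covers $j=0$, where $\Gamma=0$.

Now let $j\ge1$ and $\Gamma>1$, and argue by induction on $j$. The shuffler of $I$ releases nothing while $I$ is open, so $W_I$ has order at most $j-1$. Each $\nu$ lies in at most $k$ of the sets $W_I$. Using $\rho_{j-1}=\rho_j^2$,
$$F_{j-1}(W)\ge\frac1k\sum_IF_{j-1}(W_I)\ge\frac{\rho_j^2s_j}{4k^2}\,\Gamma .$$
Adding (10) and applying the arithmetic–geometric mean inequality,
$$F_j(W)\ge\frac{|W|^2}{4s_j\Gamma}+\frac{\rho_j^2s_j\Gamma}{4k^2}\ge\frac{\rho_j|W|}{2k}.\qquad\square$$

The interval $W^*$ has order at most $k$, and $n\ge\rho s_k$. So Lem. 14 gives $F_k(W^*)\ge\rho n/(4k)$ for every schedule. With (8) and (9),
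$$\Phi\ge\frac{R^{\alpha_k}}{960\,k(k+1)\sqrt{\ln n}} .$$
Since $\ln n\le3\ln(R/\varepsilon)$, the claim follows. ∎

### B.9 Proofs of Cor. 8 and Cor. 9

For the upper bound of Cor. 8, apply Thm. 12(a) with
$$B_j=\big\lceil2k\sqrt\ell\,R^{(j-1/2)/k}/\varepsilon\big\rceil .$$
Every $s_\kappa\in[2/\varepsilon,2R/\varepsilon]$ is within a factor $R^{1/(2k)}$ of $2R^{(j-1/2)/k}/\varepsilon$ for some $j$. For that $j$, both $B_j$ and $k^2\ell s_\kappa^2/B_j$ are at most $2k\sqrt\ell\,R^{1/(2k)}s_\kappa$.

For the lower bound, take an admissible detector and let $\Phi=\sup_{\kappa\in\mathcal K}\kappa\varepsilon D^{\rm L}(\kappa)$. Thm. 12(b) with $\kappa_j=\frac12R^{-j/k}$ gives $\Phi^2\ge c\,\ell R^{1/k}/k^2$. Prop. 11 gives $\Phi\ge\ell/48$.

Cor. 9 follows from Thm. 13 and Prop. 11. ∎
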